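# Balanced Abstractions: The Optimal Size of a Clipped Abstract Reward Process

Claude

*Autonomous unpublished manuscript*

## Abstract

An *abstract reward process* (ARP) evaluates a policy by fitting a small tabular Markov chain to importance-weighted off-policy data. When the weights are clipped to the $c$ most recent steps, the state abstraction must make up for the missing correction. We determine how many abstract states this takes. For horizon $T$ and occupancy ratios at most $C$, a randomized abstraction with $O(\sqrt{T\log C/\varepsilon})$ states in total has normalized bias at most $\varepsilon$ for all reward functions at once. No Markov, smoothness, or mixing condition is needed. On continuous state spaces, deterministic abstractions achieve the same accuracy with $O(\sqrt{T\log C/\varepsilon}+\log C/\varepsilon)$ states. Both bounds are optimal up to absolute constants for every window $c\le T/2$. An accurate ARP can therefore have far fewer states than an episode has steps.

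## 1 Introduction

*Off-policy evaluation* (OPE) estimates the return of a policy $\pi_e$ from episodes generated by another policy $\pi_b$. The STAR framework of Chaudhari et al. [3] maps states to $K$ abstract states, pools transitions over time, and fits a tabular reward process by importance-weighted counting. With full importance weights, its prediction is consistent for every abstraction, but its variance can be exponential in the horizon. In practice, only the last $c$ ratios are kept.

Clipping makes the abstraction matter. Chaudhari et al. propose looking for abstractions that are Markov of low order. Yet their best models, found by plain clustering, have only 8 to 32 states for horizons of 50 to 120. Classical aggregation bounds do not explain such sizes. Binning the value function gives a guarantee with order $T/\varepsilon$ bins, and only for the reward that defines the bins [1, 13]. The question of this paper is: *how small can a clipped ARP be while remaining accurate for every reward function?*

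**Idea Summary:** An ARP implicitly assigns a weight to each abstract state, and it is accurate when these weights imitate the occupancy ratio. We round a version of this ratio at random to one of two neighboring *knots*, which makes the rounding unbiased. However, the estimator chooses its own weights, and they need not equal the knots. The mismatch at each knot turns out to be the difference between two nonnegative quantities, one for each adjacent interval. A fixed-point argument places the knots so that all these quantities agree. The ARP then adopts the knots as its weights, and error remains only beyond the two extreme knots, where it is of order $1/K^2$.

**Contributions:** We establish:

1. a construction, for every finite-horizon MDP with bounded occupancy ratios, of a $K$-state abstraction with normalized bias $O(T\log C/K^2)$ for all rewards (Theorem 4.3). We also give a deterministic version and a finite-sample bound.
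2. matching lower bounds against all abstractions, including those designed with full knowledge of the MDP (Theorem 5.1).
3. a counterexample showing that Markovness does not make clipping consistent, contrary to Theorem 4.3 of [3] as stated (Proposition 3.2).

## 2 Background and Notation

We consider an undiscounted MDP with a standard Borel state space $\mathcal S$ and initial distribution $\eta$. From any state and under any policy, episodes end within $T$ steps. The time index may be part of the state.

Let $P$ be the state transition kernel under $\pi_e$, with missing mass representing termination, so that $P^T=0$. Let $r(s)$ be the bounded mean reward under $\pi_e$. The value function, occupancy measure, and return are
$$V=\sum_{k<T}P^kr,\qquad d=\sum_{t<T}\eta P^t,\qquad J(r)=d(r).$$
Let $\mu_t$ be the law of $S_t$ under $\pi_b$, restricted to episodes that have not ended.

**Assumption 2.1.** There are constants $B\ge1$ and $C\ge2$ such that $\pi_e\le B\pi_b$ and $\eta P^t\le C\mu_t$ for all $t$.

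The first inequality follows from the support assumption of [3]. It implies the second with $C=\max\{2,B^T\}$, although $C$ can be much smaller.

**Background:**

1. **State Abstraction:** A *soft* abstraction $\phi$ [12] consists of measurable functions $q_1,\dots,q_K\ge0$ that sum to one. At each step, the label $Z_t$ is drawn independently, and equals $z$ with probability $q_z(S_t)$. The abstraction is *hard* if each $q_z$ is an indicator. A soft abstraction is a hard one applied to the state together with a fresh random number, so STAR uses it without modification.
2. **The KKM Lemma [8]:** Let $E_0,\dots,E_K$ be closed subsets of the simplex $\{g\in\mathbb R_+^{K+1}:\sum_jg_j=C\}$. If every $g$ lies in some $E_j$ with $g_j>0$, then $\bigcap_jE_j\neq\emptyset$.

**Notation:** For a measure $m$, we write $m(f)=\int f\,dm$. The measure with density $f$ relative to $m$ is $fm$, and $\|m\|$ is the total mass of $|m|$. We set $\operatorname{span}(V)=\sup V-\inf V$.

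### 2.1 The Clipped Estimator

Let $\rho_t=\prod_{j=(t-c+1)^+}^{t}\pi_e(S_j,A_j)/\pi_b(S_j,A_j)$. From $n$ independent episodes, STAR computes the empirical distribution of $Z_0$ and
$$\widehat{\mathrm P}(z,z')=\frac{\sum_{i,t}\rho^i_t\,\mathbf 1\{Z^i_t=z,Z^i_{t+1}=z'\}}{\sum_{i,t}\rho^i_t\,\mathbf 1\{Z^i_t=z\}},\qquad
\widehat{\mathrm R}(z)=\frac{\sum_{i,t}\rho^i_t\,\mathbf 1\{Z^i_t=z\}R^i_t}{\sum_{i,t}\rho^i_t\,\mathbf 1\{Z^i_t=z\}},$$
with $0/0=0$. Its prediction $\widehat J_n$ is the expected return of this reward process.

## 3 The Distortion of a Clipped ARP

Weighting by $\rho_t$ simulates a switch from $\pi_b$ to $\pi_e$ at time $j(t)=(t-c+1)^+$. The estimator therefore sees states according to
$$h=\sum_{t<T}h_t,\qquad h_t=\mu_{j(t)}P^{\,t-j(t)}.$$
Assumption 2.1 gives $\mu_jP\le B\mu_{j+1}$, and hence
$$\|h\|\le T,\qquad \eta\le h,\qquad d\le Ch,\qquad hP\le Bh. \tag{1}$$

Labels with $h(q_z)=0$ almost surely receive no weight, and we discard them. By the strong law of large numbers, the fitted model converges to the *clipped ARP*
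$$\mathrm P_\phi(z,z')=\frac{h(q_z\,Pq_{z'})}{h(q_z)},\qquad \mathrm R_\phi(z)=\frac{h(q_zr)}{h(q_z)},\qquad \eta_\phi(z)=\eta(q_z).$$
Denote its expected return by $J_\phi(r)$.

**Lemma 3.1.** *The clipped ARP terminates almost surely. The linear balance equations*
$$w_z\,h(q_z)=(\eta+d_\phi P)(q_z)\ \text{ for all }z,\qquad\text{where } d_\phi:=\Big(\sum_zw_zq_z\Big)h, \tag{2}$$
*have a unique solution $w$. The expected number of visits to $z$ is $w_zh(q_z)$, and $J_\phi(r)=d_\phi(r)$.*

*Proof.* See Appendix A.

We call $w$ the *implied weights*. The *distortion* of $\phi$ is its largest normalized asymptotic bias:
$$\Delta(\phi):=\sup_{|r|\le1}\frac{|J_\phi(r)-J(r)|}{T}=\frac{\|d_\phi-d\|}{T}.$$
Without clipping, $h=d$ and $w\equiv1$, so every abstraction has zero distortion. This is the performance preservation property of [3]. Distortion measures how much of it is lost to clipping.

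**Markovness Does Not Control Distortion:** In [3], an abstraction is $c$-th order Markov if, under both policies, the next label depends on past labels only through the last $c$.

**Proposition 3.2.** *For every $c\ge1$, there is a problem with $B=C=2$ and a hard abstraction that is Markov of every order, for which the reward is a function of the label, $J=1$, and $J_\phi=1/2$.*

*Proof.* See Appendix B.1.

The argument in [3] treats the discarded ratios as conditionally independent of the next label. This fails when an old action has an effect that the labels reveal only later. We therefore control the implied weights directly.

## 4 Off-Policy Evaluation with Balanced Abstractions

Fix $K\ge2$ and knots $0\le w_1\le\dots\le w_K\le C$. For a function $y\ge0$, let $\bar y=\min\{w_K,\max\{w_1,y\}\}$. Define the *score* $y$ by
$$yh=\eta+(\bar yh)P. \tag{3}$$
This is the flow equation for the ratio of $d$ to $h$, except that the ratio is clamped to $[w_1,w_K]$ before each transition. It has a unique solution (Property B.1).

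We label states by rounding the score:

- If $y(s)\le w_1$, the label is $1$. If $y(s)>w_K$, the label is $K$.
- If $w_j<y(s)\le w_{j+1}$, the label is $j+1$ with probability $(y(s)-w_j)/(w_{j+1}-w_j)$, and $j$ otherwise.

Associate an *area* with each of the $K+1$ intervals cut out by the knots:
$$\alpha_0=h\big((w_1-y)^+\big),\qquad \alpha_j=h\!\left(\frac{(y-w_j)^+(w_{j+1}-y)^+}{w_{j+1}-w_j}\right),\qquad \alpha_K=h\big((y-w_K)^+\big).$$
Here $1\le j<K$, and $\alpha_j=0$ if $w_j=w_{j+1}$.

**Definition 4.1 (Balanced abstraction).** The abstraction above is *balanced* if $\alpha_0=\alpha_1=\dots=\alpha_K$.

**Lemma 4.2.** *A balanced abstraction exists for every $K\ge2$ and every $c\ge1$.*

*Proof.* See Appendix B.2.

The construction does not involve the rewards. Its accuracy is governed by
$$\beta:=\frac{T\log(1+C)}{(K-1)^2},$$
and we assume $\beta\le2$ for the rest of this section.

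**Theorem 4.3.** *The implied weights of a balanced abstraction equal its knots, and so lie in $[0,C]$. Moreover, $\Delta(\phi)\le2\beta$, and for every bounded reward function,*
$$|J_\phi(r)-J(r)|\le\beta\operatorname{span}(V).$$

*Proof.* See Appendix B.3.

The same $K$ labels are shared by all time steps. Neither the size nor the dimension of $\mathcal S$ enters the bound.

### 4.1 Removing the Randomization

In continuous problems, fine details of the state can replace the random number. This adds a first-order term that does not grow with the horizon.

**Theorem 4.4.** *If every $\mu_t$ is atomless, some hard abstraction with at most $K$ states has*
$$\Delta(\phi)\le3\beta+\frac{2\log(1+C)}{K-1}.$$

*Proof.* See Appendix B.4.

### 4.2 Variance of the Estimator

A poorly chosen abstraction can have exponentially large implied weights even when the MDP is well covered [7]. Balanced abstractions avoid this. For outcome rewards, such as survival in a medical task, we obtain the following bound for the unmodified estimator.

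**Theorem 4.5.** *Suppose the only nonzero reward is paid on termination and lies in $[0,1]$. For a balanced abstraction,*
$$\Big(\mathbb E\big[(\widehat J_n-J)^2\big]\Big)^{1/2}\le\beta+3CT\sqrt{\frac{(K+1)B^c}{n}}.$$

*Proof.* See Appendix B.5.

With $c=1$, accuracy $\varepsilon$ thus takes a number of episodes polynomial in $T$, $B$, $C$, and $1/\varepsilon$.

## 5 Optimality Analysis

Both terms in Theorem 4.4 are necessary, and the first is necessary for soft abstractions too.

**Theorem 5.1.** *There is an absolute constant $\kappa>0$ with the following property. Let $T\ge4$, $1\le c\le T/2$, $2\le C\le e^T$, and $K\ge1$. There is a finite two-action MDP, with uniform $\pi_b$ and deterministic $\pi_e$ satisfying Assumption 2.1, in which every abstraction with at most $K$ states has*
$$\Delta(\phi)\ge\kappa\min\Big\{1,\frac{T\log C}{K^2}\Big\},$$
*and every hard one has*
$$\Delta(\phi)\ge\kappa\min\Big\{1,\frac{T\log C}{K^2}+\frac{\log C}{K}\Big\}.$$
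*The same conclusions hold in an MDP in which every $\mu_t$ is atomless.*

*Proof.* See Appendix B.6.

The proof must rule out abstractions whose errors cancel across time. It uses a reward whose value function is the logarithm of the ratio of $d$ to $h$. For this reward, the amount by which any ARP underestimates the return is a sum of nonnegative terms, one for each step.

**Corollary 5.2.** *For $T,c,C$ as above and $0<\varepsilon<\kappa$, the worst-case number of abstract states needed for $\Delta(\phi)\le\varepsilon$ is:*

| Abstractions | Problems | Number of states |
|---|---|---|
| soft | all | $\Theta\big(\sqrt{T\log C/\varepsilon}\big)$ |
| hard | atomless | $\Theta\big(\sqrt{T\log C/\varepsilon}+\log C/\varepsilon\big)$ |

This follows by solving Theorems 4.3, 4.4, and 5.1 for $K$. In the worst case, keeping half of all importance ratios saves only a constant factor in model size over keeping one. Keeping all of them reduces the required size to a single state.

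## 6 Related Work

Classical aggregation bounds are first order in the variation of the value function within a cell [1, 13]. For a given abstraction, Amortila et al. [2] show that the accompanying horizon factor is unavoidable off-policy. Jia et al. [7] relate sample complexity to concentrability in the aggregated model, of which our implied weights at $c=1$ are a state-level analogue. Pavse and Hanna [10] combine abstraction with marginalized importance sampling, and Hao et al. [6] compress states while preserving exact irrelevance conditions. We know of no earlier bound on the number of abstract states that holds for all rewards and is sublinear in the horizon, nor of a matching lower bound.

Several ingredients have precedents. Grouping by a likelihood ratio goes back to subclassification in observational studies [4, 11]. Unbiased rounding between neighboring points, with second-order error, is the basis of the dual quantization of Pagès and Wilbertz [9]. There, the designer chooses the decoded values. Here they are dictated by (2), which is why balancing is needed. Flow equations for occupancy ratios appear in [5]. Van der Laan and Kallus [14, 15] exploit their contraction in relative entropy to fit and calibrate ratios, and identity (8) below is in the same spirit.

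## 7 Discussion and Conclusion

Small, accurate clipped ARPs exist for every problem with bounded occupancy ratios. Their optimal size grows as the square root of the horizon. At high accuracy, randomizing the labels gives a quadratic saving in $1/\varepsilon$.

The results have three limitations. First, balanced abstractions are built from the true dynamics. They identify a target for abstraction discovery, but we do not give a method for learning them from data. Second, the optimal size of hard abstractions on discrete state spaces remains open, as only our lower bound applies there. Third, the lower bound concerns accuracy for all rewards, and an abstraction tuned to one reward may be smaller.

## Appendix A: Preliminaries

**Proof of Lemma 3.1.** If the finite chain $\mathrm P_\phi$ can fail to terminate, there is a nonempty set $\mathcal Z_0$ of retained labels with $\sum_{z'\in\mathcal Z_0}\mathrm P_\phi(z,z')=1$ for all $z\in\mathcal Z_0$. Put $f=\sum_{z\in\mathcal Z_0}q_z\le1$. Then $h(f\,Pf)=h(f)>0$. Thus $Pf=1$ almost everywhere on $\{f>0\}$, and $f\le Pf$ holds $h$-almost everywhere.

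Since $hP\le Bh$, applying $P$ preserves inequalities that hold $h$-almost everywhere. Hence $f\le P^Tf=0$, a contradiction.

It follows that $\mathrm I-\mathrm P_\phi$ is invertible, and the vector $m$ of expected visits is the unique solution of $m=\eta_\phi+m\mathrm P_\phi$. Substituting $m_z=w_zh(q_z)$ gives (2). Finally, $J_\phi(r)=\sum_zm_z\mathrm R_\phi(z)=d_\phi(r)$. ∎

## Appendix B: Proofs of Theoretical Results

### B.1 Markovness Does Not Control Distortion

**Proof of Proposition 3.2.** Let $T=c+2$. The state stores the time and the first action $A_0\in\{0,1\}$. The only reward is $A_0$, paid at time $c+1$. At time $0$, $\pi_b$ is uniform and $\pi_e$ selects $1$. The policies agree afterwards.

Let $Z_t=t$ for $t\le c$, and let $Z_{c+1}=(c+1,A_0)$. All labels but the last are deterministic, so the label process is Markov of every order under both policies. The transition out of time $c$ is weighted by the ratios at times $1,\dots,c$, which all equal one. The ARP therefore enters the rewarding label with probability $1/2$. ∎

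### B.2 Balanced Abstractions Exist

**Property B.1.** *Equation (3) has a unique solution $y\in L^1(h)$. The areas are continuous in the knots. If $w_K=C$, then $\alpha_K\le\alpha_0$.*

*Proof.* For $\nu=yh$ with $y\ge0$, let $\Gamma\nu=\eta+(\bar yh)P$. By (1), $\Gamma\nu$ again has a density relative to $h$. The map $\Gamma$ is monotone and satisfies $|\Gamma\nu-\Gamma\nu'|\le|\nu-\nu'|P$. Thus $\Gamma^T$ is constant, and its value is the unique fixed point.

If two knot vectors differ by at most $\delta$ in each coordinate, their fixed points satisfy $|\nu-\nu'|\le(|\nu-\nu'|+\delta h)P$. Iterating gives $\|\nu-\nu'\|\le\delta T^2$. Each integrand defining an area is $1$-Lipschitz in $y$ and in each knot, so the areas are continuous.

Now let $w_K=C$. Since $d\le Ch$, clamping cannot decrease the density of $d$, so $\Gamma d\ge\eta+dP=d$. Monotonicity gives $yh=\Gamma^Td\ge d$, and then $\bar yh\ge d$. Taking total masses in (3),
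$$\alpha_0-\alpha_K=h(\bar y-y)=(\bar yh)(1-P1)-1\ge d(1-P1)-1=0.\qquad∎$$

**Proof of Lemma 4.2.** Parametrize the knots by their gaps: $g_0=w_1$, $g_j=w_{j+1}-w_j$ for $1\le j<K$, and $g_K=C-w_K$. The sets $E_j=\{g:\alpha_j=\max_i\alpha_i\}$ are closed by Property B.1. We check that every $g$ lies in some $E_j$ with $g_j>0$.

If all areas vanish, any positive gap will do. Otherwise, let $\alpha_j>0$ be maximal. If $j<K$, then $g_j>0$ by the definition of $\alpha_j$. If $j=K$ and $g_K=0$, then $\alpha_0\ge\alpha_K>0$, so $g\in E_0$ and $g_0>0$.

The KKM lemma gives a point in every $E_j$. At that point all areas are equal. ∎

### B.3 Accuracy of Balanced Abstractions

**Proof of Theorem 4.3.** Let $\alpha$ be the common area.

*The knots are the implied weights.* The rounding rule gives
$$\sum_zw_zq_z=\bar y,\qquad h\big(q_z\,(y-w_z)\big)=\alpha_z-\alpha_{z-1}=0.$$
In the second identity, scores above $w_z$ contribute $\alpha_z$ and scores below it contribute $-\alpha_{z-1}$. Together with (3), this yields
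$$w_zh(q_z)=(yh)(q_z)=\big(\eta+(\bar yh)P\big)(q_z).$$
These are the balance equations (2). By uniqueness, the knots are the implied weights and $d_\phi=\bar yh$.

*The bias is controlled by $\alpha$.* Let $e=(\bar y-y)h$. Its positive and negative parts have masses $\alpha_0=\alpha$ and $\alpha_K=\alpha$. Equation (3) reads $d_\phi=\eta+d_\phi P+e$, so
$$d_\phi-d=\sum_{k<T}eP^k.$$
Consequently,
$$\Delta(\phi)\le2\alpha,\qquad |J_\phi(r)-J(r)|=|e(V)|\le\alpha\operatorname{span}(V),\qquad h(y)=\|d_\phi\|\le T(1+\alpha).$$

*The common area is small.* For $0<a<x<b$, the inequality $x+ab/x\ge2\sqrt{ab}$ gives
$$\frac{(x-a)(b-x)}{b-a}\le x\,\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}=x\tanh\Big(\frac14\log\frac ba\Big)\le\frac x4\log\frac ba.$$
Apply this with $a=1+w_j$, $x=1+y$, and $b=1+w_{j+1}$. For $1\le j<K$, we obtain $\alpha\le M_j\delta_j/4$, where
$$M_j=h\big((1+y)\mathbf 1\{w_j<y<w_{j+1}\}\big),\qquad \delta_j=\log\frac{1+w_{j+1}}{1+w_j}.$$
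We have $\sum_jM_j\le T(2+\alpha)$ and $\sum_j\delta_j\le\log(1+C)$. By Cauchy–Schwarz,
$$(K-1)^2\alpha\le\frac14\Big(\sum_j\sqrt{M_j\delta_j}\Big)^2\le\frac{T(2+\alpha)\log(1+C)}4.$$
Thus $\alpha\le\beta(2+\alpha)/4$. For $\beta\le2$, this implies $\alpha\le\beta$. ∎

### B.4 Removing the Randomization

**Proof of Theorem 4.4.** Since $h_t\le B^{c-1}\mu_t$, the measures $h$, $\eta$, and $hP$ are atomless. The measure $h(ds)P(s,ds')$ gives no mass to the diagonal, because $P^T=0$.

Let $\phi$ be balanced, and choose a measurable $F$ such that $F(s,U)$ has law $(q_z(s))_z$ when $U$ is uniform on $[0,1]$. Take a refining sequence of finite Borel partitions that separates the points of $\mathcal S$. Give each cell of the $m$-th partition an independent uniform variable, and define the hard abstraction $\phi_m(s)=F(s,U_{\mathrm{cell}(s)})$.

Consider the finitely many quantities
$$\eta(\phi_m=z),\quad h(\phi_m=z),\quad \iint\mathbf 1\{\phi_m(s)=z,\phi_m(s')=z'\}\,h(ds)P(s,ds'),\quad h\big(|w_{\phi_m}-\bar y|\big).$$
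Their first and second moments are integrals over at most four states. These states are almost everywhere distinct, so their labels are independent for all large $m$. By dominated convergence, the quantities converge in $L^2$ to
$$\eta(q_z),\qquad h(q_z),\qquad h(q_z\,Pq_{z'}),\qquad \sum_zh\big(q_z|w_z-\bar y|\big)=2(K-1)\alpha,$$
where the last equality follows from the rounding rule.

Fix a subsequence and a realization along which all of them converge and discarded labels have zero mass. The system (2) is nonsingular, so the implied weights $w^{(m)}$ of $\phi_m$ converge to $w$. Therefore
$$\|d_{\phi_m}-d_\phi\|\le T\max_z|w^{(m)}_z-w_z|+h\big(|w_{\phi_m}-\bar y|\big)\longrightarrow2(K-1)\alpha.$$
Hence $\limsup_m\Delta(\phi_m)\le2\beta+2(K-1)\beta/T$, and any sufficiently large $m$ proves the claim. ∎

### B.5 Variance of the Estimator

**Proof of Theorem 4.5.** Let $\hat v=\sum_{k\ge0}\widehat{\mathrm P}^k\widehat{\mathrm R}$. The reward assumption gives $\widehat{\mathrm R}+\widehat{\mathrm P}1\le1$, so $0\le\hat v\le1$. For one episode, define
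$$\xi_0=\sum_t\rho_tw_{Z_t}R_t,\qquad \xi_z=\mathbf 1\{Z_0=z\}+\sum_t\rho_tw_{Z_t}\big(\mathbf 1\{Z_{t+1}=z\}-\mathbf 1\{Z_t=z\}\big),$$
and let $\bar\xi$ be the average over episodes.

Multiply row $z$ of $\hat v=\widehat{\mathrm R}+\widehat{\mathrm P}\hat v$ by $w_z$ times the weighted count of $z$, and sum over $z$. This gives
$$\widehat J_n=\bar\xi_0+\sum_{z\ge1}\bar\xi_z\hat v(z).$$
Lemma 3.1 gives $\mathbb E\xi_0=J_\phi$ and $\mathbb E\xi_z=0$ for $z\ge1$. By Cauchy–Schwarz,
$$\mathbb E(\widehat J_n-J_\phi)^2\le\frac{K+1}n\sum_{z=0}^K\operatorname{Var}(\xi_z)\le\frac{K+1}n\,\mathbb E\Big(\sum_{z=0}^K|\xi_z|\Big)^2.$$
We have $\sum_z|\xi_z|\le1+2C\sum_t\rho_t$ and $\mathbb E\rho_t^2\le B^c$. The last expectation is therefore at most $9C^2T^2B^c$. Adding the bias bound of Theorem 4.3, with $\operatorname{span}(V)\le1$, completes the proof. ∎

### B.6 The Lower Bound

**The instance.** Let $L=(\log C)/100$, so that $1/150\le L\le T/100$. Let $N$ be the least multiple of $4$ with $N\ge68K$ and $N^2\ge8\pi^2T(1+L)$. Put
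$$\lambda=\frac{2\pi L}N,\qquad \sigma=\frac{2\pi^2L(1+L)}{N^2}.$$
Writing $\lesssim$ for inequality up to an absolute constant, we have
$$\lambda^2/2\le\sigma\le L/(4T),\qquad N^2\lesssim\max\{K^2,TL\}. \tag{4}$$

States are pairs $(t,x)$ with $0\le t<T$ and $x\in\mathbb Z_N$, and the initial position is uniform. Densities are relative to the uniform law on $\mathbb Z_N$. Let $Qf(x)=\frac12[f(x-1)+f(x+1)]$. For $j\in\mathbb Z$, define the probability density
$$p_j(x)\propto e^{\theta_j\cos(2\pi x/N)},\qquad \theta_j=L\,\big(\min\{1,\ 8j/T,\ 4-8j/T\}\big)^+.$$
Then $|\log p_j|\le2L$, and
$$\Big|\log\frac{p_j(x+1)}{p_j(x)}\Big|\le\lambda,\qquad \Big|\log\frac{p_{j+1}}{p_j}\Big|\le\frac{16L}T,\qquad \Big|\log\frac{Qp_j}{p_j}\Big|\le\sigma. \tag{5}$$
The third bound follows from the identity
$$\log Qe^f(x)=Qf(x)+\log\cosh\tfrac12\big[f(x+1)-f(x-1)\big] \tag{6}$$
with $f=\log p_j$, since $|Qf-f|\le2\pi^2L/N^2$ and the last term lies in $[0,\lambda^2/2]$.

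Action $0$ moves the position by $\pm1$ with equal probability. Action $1$ at time $t$ draws the next position from the density $2p_{t+1}-Qp_t$, which is nonnegative because $16L/T+\sigma<\log2$. The policy $\pi_e$ always takes action $0$, and $\pi_b$ is uniform.

The position is then uniform under $\pi_e$ and has density $p_t$ under $\pi_b$. Assumption 2.1 holds with $B=2$, since $e^{2L}\le C$. The measure $h_t$ has density
$$e^{-\ell_t}:=Q^{c-1}p_{t-c+1}.$$
We also use this formula at $t=T$. Because $c\le T/2$, it gives $\ell_T=0$.

The operator $Q$ is positive and commutes with shifts, so the bounds (5) also hold for the densities $e^{-\ell_t}$. Define the reward $r(t,x)=\ell_t(x)-Q\ell_{t+1}(x)$, whose value function is $\ell$. By (4)–(6),
$$|r|\le16L/T+\sigma+\lambda^2/2\le17L/T. \tag{7}$$

**An arbitrary abstraction.** Fix $\phi$ with at most $K$ labels, implied weights $w$, and distortion $\Delta$. Both $d$ and $h$ have full support. Every label sequence that is possible under $\pi_e$ is therefore possible in the ARP, so $w_z>0$ for every retained label.

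Give each state $s$ an independent label $Z(s)$ with law $(q_z(s))_z$, and set
$$G(s)=w_{Z(s)}e^{-\ell(s)},\qquad g(s)=\mathbb E\,G(s).$$
Then $g$ is the density of $d_\phi$ relative to $d$. Run $\pi_e$ independently of the labels. Write $Z_t=Z(S_t)$ and $G_t=G(S_t)$, with $G_{-1}=G_T=1$. Define
$$\Lambda=\sum_{t=-1}^{T-1}\mathbb E\big(\sqrt{G_t}-\sqrt{G_{t+1}}\big)^2.$$

**Property B.2.** *$\Lambda\le17L\Delta$.*

*Proof.* Multiplying (2) by $F(z)$ and summing gives
$$\mathbb E\Big[F(Z_0)+\sum_{t=0}^{T-1}G_t\big(F(Z_{t+1})-F(Z_t)\big)\Big]=0,\qquad F(Z_T):=0.$$
Take $F(z)=\log w_z$, so that $F(Z_t)=\log G_t+\ell(S_t)$. The terms involving $\ell$ have expectation $J(r)-J_\phi(r)$. Since $\sum_{t=-1}^{T-1}(G_{t+1}-G_t)=0$, we obtain
$$J(r)-J_\phi(r)=\sum_{t=-1}^{T-1}\mathbb E\Big[G_t\log\frac{G_t}{G_{t+1}}-G_t+G_{t+1}\Big]. \tag{8}$$
The right side is at least $\Lambda$, because $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. The left side is at most $17L\Delta$ by (7). ∎

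Call a state *bad* if $G(s)<1/4$, and let $b_t$ be the number of bad states at time $t$.

**Property B.3.** *$\sum_t\mathbb E\,b_t\le11NT\Delta$.*

*Proof.* At a fixed state, $0\le\mathbb E\sqrt G\le\sqrt g$, so
$$\mathbb E(\sqrt G-\sqrt g)^2=2\sqrt g\,\big(\sqrt g-\mathbb E\sqrt G\big)\le2\operatorname{Var}\sqrt G.$$
Together with $(\sqrt g-1)^2\le|g-1|$, this gives $\mathbb E(\sqrt G-1)^2\le4\operatorname{Var}\sqrt G+2|g-1|$.

Labels of different states are independent, so $\sum_t\mathbb E\operatorname{Var}(\sqrt{G_t}\mid S_t)\le\Lambda$. Using Property B.2 and $L\le T/100$,
$$\sum_{t<T}\mathbb E(\sqrt{G_t}-1)^2\le4\Lambda+2T\Delta\le2.68\,T\Delta.$$
Each state has probability $1/N$ under $\pi_e$, and each bad state has $(\sqrt G-1)^2>1/4$. The claim follows. ∎

Call $t$ a *plateau time* if $T/8\le t-c+1\le3T/8$. There are at least $T/8$ plateau times, all in $\{1,\dots,T-1\}$.

**Property B.4.** *At each plateau time, there are at least $N/17$ even positions $x_0<x_1<\cdots$ in $[0,N/2]$ with $\ell_t(x_{i+1})-\ell_t(x_i)\ge2\lambda$. For every realization of the labels,*
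$$D_t:=\sum_{x\in\mathbb Z_N}\Big|\sqrt{G(t,x+1)}-\sqrt{G(t,x-1)}\Big|\ge\frac\lambda2\Big(\frac N{17}-b_t-K\Big).$$

*Proof.* Iterating the third bound in (5) gives
$$\ell_t(N/2)-\ell_t(0)\ge2L-2T\sigma\ge3L/2.$$
For each integer $0\le i\le3L/(8\lambda)$, let $x_i$ be the first even position at which $\ell_t\ge\ell_t(0)+4\lambda i$. Each threshold is overshot by at most $2\lambda$, which gives the claimed gaps. There are at least $3L/(8\lambda)=3N/(16\pi)>N/17$ such positions.

Suppose $i<j$, and that $x_i$ and $x_j$ share a label and are not bad. Then
$$\sqrt{G(t,x_i)}-\sqrt{G(t,x_j)}=\sqrt{G(t,x_j)}\,\Big(e^{(\ell_t(x_j)-\ell_t(x_i))/2}-1\Big)\ge\frac\lambda2(j-i).$$

Delete the bad positions from the list, and cut the remainder into blocks. Each block starts at the first unused position and ends at the last position with the same label. The blocks start with distinct labels, so there are at most $K$ of them. They span disjoint intervals, and by the triangle inequality a block of $k$ positions contributes at least $\lambda(k-1)/2$ to $D_t$. Summing over blocks proves the bound. ∎

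**Proof of Theorem 5.1.**

*Soft abstractions.* We may assume $\Delta\le1/6000$. By Property B.3, the average of $\mathbb E\,b_t$ over plateau times is at most $88N\Delta\le N/68$. Since $K\le N/68$, Property B.4 shows that the average of $\mathbb E D_t$ over these times is at least $\lambda N/68$.

From position $x$, the walk reaches $x-1$ and $x+1$ with equal probability. Using $(u-a)^2+(u-b)^2\ge(a-b)^2/2$ and then Cauchy–Schwarz,
$$\mathbb E\big(\sqrt{G_{t-1}}-\sqrt{G_t}\big)^2\ge\frac1{4N}\sum_x\mathbb E\Big(\sqrt{G(t,x+1)}-\sqrt{G(t,x-1)}\Big)^2\ge\frac{(\mathbb E D_t)^2}{4N^2}.$$
Sum over plateau times, and apply Jensen's inequality and Property B.2:
$$17L\Delta\ge\Lambda\ge\frac T8\cdot\frac{\lambda^2}{4\cdot68^2}.$$
Thus $\Delta\gtrsim TL/N^2$, and (4) gives the first claim.

*Hard abstractions.* Now $G=g$, so $T\Delta=\sum_{t<T}\mathbb E|G_t-1|$. At a plateau time, two positions $x_i$ with the same label have values of $\log G$ that differ by at least $2\lambda$. At most $K$ of the $x_i$ can therefore have $|\log G|<\lambda$.

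At least $3N/68$ positions remain. Each has $|G-1|\ge1-e^{-\lambda}\ge\lambda/2$, since $\lambda\le1$ by (4). Hence
$$\Delta\ge\frac18\cdot\frac3{68}\cdot\frac\lambda2\gtrsim\frac LN.$$
If $K^2\ge TL$, this gives $\Delta\gtrsim L/K$. Otherwise, the first claim already gives a constant lower bound. Combining the two bounds proves the second claim.

*Atomless version.* Append to each state a fresh uniform variable that does not affect the dynamics. Averaging an abstraction over this variable gives a soft abstraction of the finite MDP, with the same implied weights and no larger distortion. The first claim therefore carries over.

For a hard abstraction of the enlarged MDP, take $Z(s)=\phi(s,U_s)$ with independent uniform variables $U_s$. Its distortion is exactly $T^{-1}\sum_{t<T}\mathbb E|G_t-1|$. The counting argument above holds for every realization of the labels, so the second claim carries over as well. ∎
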